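# A $K(\log N)^{1/2+o(1)}$ Sample Barrier for Rounding Decoders of the Random Sparse Walsh-Hadamard Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of an $N$-point Walsh-Hadamard Transform (WHT) that has $K=N^\alpha$ coefficients $\pm\rho$ with uniformly random locations and signs. The samples carry Gaussian noise of variance $\sigma^2$, with $\rho^2/(N\sigma^2)$ fixed. Li, Bradley, Pawar and Ramchandran use $\mathcal O(K\log N)$ samples in this model, while Fano's inequality demands only $\Omega(K)$. We determine the optimal power of $\log N$ for *rounding decoders*. Such a decoder reads any non-adaptive set of samples and applies any fixed sequence of linear maps and roundings. Each rounding must return a prescribed integer combination of the coefficients, and combinations of bounded variance are passed to an arbitrary back-end. We prove that every such decoder with polynomially small failure probability needs $\Omega(K\sqrt{\log N/\log\log N})$ samples, even without noise. We construct one that uses $\mathcal O(K\sqrt{\log N}\log\log N)$ samples and $\mathcal O(N\log N)$ operations. The barrier comes from the Walsh functions: with unrestricted $\pm1$ measurements, the same class needs only $\mathcal O(K)$.**

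## I. Introduction

Fast algorithms for the sparse WHT have two parts. A front-end turns time domain samples into bins, each a signed sum of a few coefficients, and a back-end recovers the spectrum from the bins. The SparseFHT algorithm [2] does this with $\mathcal O(K\log N)$ noiseless samples. Li, Bradley, Pawar and Ramchandran [1] obtain the same order under noise, for coefficients $\pm\rho$ on a random support.

At the noise level specified in [1], a sample can carry $\Theta(\log N)$ bits, whereas a bin carries $\mathcal O(1)$ bits. A front-end that spends one sample per bin therefore leaves a factor of $\log N$ unused. Since the bins are integer multiples of $\rho$, one can try to extract several of them from each sample by rounding. How much of the factor can be regained?

We show that the answer is its square root, up to powers of $\log\log N$. Our main result is the lower bound. It concerns non-adaptive front-ends made of linear operations and reliable roundings, and it places no restriction on the sample positions, the filters, the number of roundings or the running time. Its proof runs the front-end on a signal that fills a random affine subspace. The front-end remains almost correct on that signal, but divisibility by powers of two prevents the samples from describing it.

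Section II defines the model and the class of decoders. Section III reviews earlier work and states the results. Sections IV and V develop the lower bound and the construction, and the appendices contain the proofs.

*Notations:* We write $N=2^n$ and index vectors in $\mathbb R^N$ by $\mathbb F_2^n$. The Walsh functions are $\chi_m[k]=(-1)^{\langle m,k\rangle}$. The restriction of a subspace $W\subseteq\mathbb R^N$ to the coordinates in $D$ is $W|_D$. We put $\operatorname{round}(s)=\lfloor s+1/2\rfloor$. Entropy $H$ and $\log$ are in base 2. Throughout, $N$ is sufficiently large, and implied constants may depend on the fixed parameters.

## II. Signal Model and Problem Formulation

Fix $\alpha\in(0,1)$ and let $K=\lfloor N^\alpha\rfloor$. After dividing the coefficients by $\rho$ and the samples by $\rho/\sqrt N$, the observations of [1] become

$$y_m=\langle\chi_m,X\rangle+w_m,\qquad m\in\mathbb F_2^n. \tag{1}$$

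The vector $X\in\{0,\pm1\}^N$ has a uniformly random support $\mathcal K$ of size $K$ and independent uniform signs. The $w_m$ are independent $\mathcal N(0,1/\mathrm{SNR})$ variables, where $\mathrm{SNR}=\rho^2/(N\sigma^2)$.

**Definition 1.** A *rounding decoder* consists of the following objects, chosen, possibly at random, independently of the signal and the noise.

1) **Samples:** a set $\mathcal S\subseteq\mathbb F_2^n$ of size $M$.
2) **Rounding steps:** targets $z_1,\dots,z_T\in\mathbb Z^N$ and real weights $\beta,\beta'$. Step $t$ computes
$$s_t=\sum_{m\in\mathcal S}\beta_{t,m}y_m+\sum_{i<t}\beta'_{t,i}Z_i,\qquad Z_t=\operatorname{round}(s_t).$$
It is *correct* if $|s_t-\langle z_t,X\rangle|<1/2$.
3) **Back-end:** a set $\mathcal B$ of steps and an arbitrary function that maps $(Z_t)_{t\in\mathcal B}$ to an estimate of $X$.

The decoder has *load* at most $\Lambda$ if $(K/N)\|z_t\|^2\le\Lambda$ for all $t\in\mathcal B$. It *fails* if some step is incorrect or the estimate differs from $X$.

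The quantity $(K/N)\|z_t\|^2$ is the variance of $\langle z_t,X\rangle$. For a bin, it is the expected number of non-zero coefficients in that bin. Targets outside $\mathcal B$ may have any variance.

The following schemes are rounding decoders of bounded load.

- Hashing into $\Theta(K)$ bins per stage, as in [1]–[3], once the bin observations are rounded. At fixed SNR these roundings are correct with overwhelming probability. The back-end may be peeling, multi-ton resolution or exhaustive search.
- Matched filtering with rounding, and successive cancellation in any fixed order. Here the targets are unit vectors. This includes spatially coupled designs such as the one in Appendix E.
- Successive integer forcing [8], or nearest-plane decoding [9], in any fixed basis, ending with the entries of $X$.

## III. Related Work and Our Results

### A. Related Work

The algorithms in [1], [2] and the SPRIGHT framework [3] take $\mathcal O(K\log N)$ samples for random supports. Amrollahi et al. [4] reach that order for arbitrary supports without noise. The normalization of the noise matters here. In [3] it is $K\rho^2/(N\sigma^2)$ that is fixed, and then Fano's inequality already forces $\Omega(K\log N)$ non-adaptive samples. With the normalization of [1], which we follow, it gives only $\Omega(K)$.

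Stronger lower bounds are known for approximately sparse signals [5] and for recovering all sparse signals from random Walsh rows [6]. They do not apply to the average-case model (1). In the related pooled data problem, where the measurements can be designed freely, Hahn-Klimroth and Müller [7] attain $\mathcal O(K)$ measurements efficiently by spatial coupling. We know of no earlier result that prevents this with Walsh samples.

Our construction builds on polarization over the integers. Haghighatshoar, Abbe and Telatar [10] showed that a vanishing fraction of Hadamard rows preserves almost all the entropy of a discrete memoryless source; see also [11]. The recursion we use is of the kind familiar from Barnes-Wall decoding [12].

Two ingredients of the lower bound also have precedents. The congruences between Walsh coefficients are classical. Anthony [13] uses them to count the low-degree Fourier data of Boolean functions, and finds the scale $\sqrt{n\ln n}$ that appears below. Lemma 3 is a version of that count for arbitrary samples. Suppressing coordinates of high leverage is a device from matrix approximation [14]. Our contribution is the reduction that carries the dense counting bound over to a random sparse spectrum, for every rounding decoder.

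### B. Our Results

All results assume the random support and random signs of Section II.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $N$, every noise level including zero, and every $\Lambda\le N$. A rounding decoder with load at most $\Lambda$ and failure probability at most $N^{-\varepsilon}$ must use*

$$M\ \ge\ \frac{cK}{\log(2+\Lambda)}\sqrt{\frac{\log N}{\log\log N}}$$

*samples.*

*Proof.* See Appendix A. □

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\mathrm{SNR}\in(0,\infty]$. There is a rounding decoder of load at most $1/4$ with the following properties:*

1) **Sample complexity:** *It reads $\mathcal O(K\sqrt{\log N}\log\log N)$ samples.*
2) **Computational complexity:** *It uses $\mathcal O(N\log N)$ operations on real numbers and $n$-bit words.*
3) **Probability of failure:** *It fails with probability $\mathcal O(1/N)$.*

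*Proof.* See Appendix A. □

Thus, at fixed SNR, fixed $\varepsilon\in(0,1)$ and any load bound between $1$ and $(\log N)^{\mathcal O(1)}$, the sample complexity of rounding decoders is $K(\log N)^{1/2+o(1)}$.

The next statement adapts the spatial coupling idea of [7]. It shows that Definition 1 is wide enough to reach the counting bound when the measurements are not Walsh functions.

**Proposition 1.** *Fix $\alpha$ and SNR as in Theorem 2. If the $\chi_m$ in (1) may be replaced by arbitrary vectors in $\{\pm1\}^N$, then $\mathcal O(K)$ measurements suffice for a rounding decoder with load at most $1$ and failure probability $\mathcal O(1/N)$.*

*Proof.* See Appendix E. □

Theorem 1 is not a bound for all algorithms. It does not cover adaptive sampling, soft or data-dependent processing ahead of the back-end, roundings that are allowed to be wrong, or exhaustive search on the raw samples.

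## IV. A Lower Bound via Signals on Affine Subspaces

By averaging, we may fix all random choices of the decoder. Put $\delta=N^{-\varepsilon}$, and define

$$W_t=\operatorname{span}\big(\{\chi_m\}_{m\in\mathcal S},z_1,\dots,z_t\big),$$

$$r_t=\sum_{m\in\mathcal S}\beta_{t,m}\chi_m+\sum_{i<t}\beta'_{t,i}z_i-z_t,\qquad \xi_t=\sum_{m\in\mathcal S}\beta_{t,m}w_m.$$

The space $W_t$ consists of the linear equations available after step $t$. The *residual* $r_t$ satisfies $r_t+z_t\in W_{t-1}$. If the decoder does not fail, then

$$|\langle r_t,X\rangle+\xi_t|<1/2\quad\text{for every }t. \tag{2}$$

### A. Reliable Steps Have Small Residuals

A step with polynomially small error probability has a variance margin of order $n$. The first lemma states this in a form that remains useful when one coefficient is known to be present.

**Lemma 1.** *Suppose the failure probability is at most $\delta$. There are a constant $C_1=C_1(\alpha,\varepsilon)$ and a set $\mathcal G$ of at least $(1-\sqrt\delta)N$ indices with the following property. For every $t$ and every $k\in\mathcal G$, the margin $\gamma=1/2-|r_t[k]|$ is positive and*

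$$\sum_{j\ne k}\min\Big\{1,\frac{r_t[j]^2}{\gamma^2}\Big\}\le\frac{C_1N}{Kn}. \tag{3}$$

*Proof.* See Appendix B. □

Since (3) is a second-moment condition, each step remains mostly correct on a signal with a small multiple of $Kn$ coefficients, even if their locations are only pairwise independent.

### B. Peeling by Leverage

The number of steps can far exceed $Kn$, so we cannot afford to repair a small fraction of all of them. We need to identify the few that matter. For $k\in D$, define the leverage

$$\operatorname{lev}(k;W,D)=\max_{v\in W}\frac{v[k]^2}{\sum_{j\in D}v[j]^2},$$

with $0/0=0$. It is the $k$-th diagonal entry of the orthogonal projection onto $W|_D$, so

$$\sum_{k\in D}\operatorname{lev}(k;W,D)=\dim W|_D. \tag{4}$$

It does not decrease when $W$ grows or when other indices leave $D$.

Fix $\lambda>0$ and start with $D=\mathcal G$. At each time $t=0,1,\dots,T$, remove indices with $\operatorname{lev}(k;W_t,D)>\lambda$ from $D$, one at a time, until none remains. Let $P_t$ be the set removed at time $t$, and let $D_t$ be the set that is left. This process does not depend on any signal. Call a step $t\ge1$ *essential* if

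$$\dim W_t|_{D_t}>\dim W_{t-1}|_{D_t}.$$

**Lemma 2.** *There are at most $\lambda N$ essential steps, and $\dim W_T|_{D_T}\le\lambda N$.*

*Proof.* The second claim follows from (4). For the first, give $k\in\mathcal G$ the score $\operatorname{lev}(k;W_t,D_t)$ if $k\in D_t$, and the score $\lambda$ otherwise. Every score lies in $[0,\lambda]$ and is non-decreasing in $t$. By monotonicity and (4), the scores of the indices in $D_t$ sum to at most $\dim W_{t-1}|_{D_t}$ at time $t-1$. At time $t$ they sum to $\dim W_t|_{D_t}$. Each essential step therefore raises the total score by at least one. □

### C. Walsh Samples of a Signal on a Subspace

A sample of a signal with $2^d$ random signs has about $d/2$ bits of entropy on its own. If the signal lies on an affine subspace of dimension $d$, most of those bits are shared among the samples.

**Lemma 3.** *Let $\mathcal A\subseteq\mathbb F_2^n$ be an affine subspace of sufficiently large dimension $d$. Let $X'$ have independent uniform signs on a fixed subset of $\mathcal A$ and vanish elsewhere. For every set $\mathcal S$ of $M$ positions,*

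$$H\big((\langle\chi_m,X'\rangle)_{m\in\mathcal S}\big)\le\frac{2^d}{d}+2M\sqrt{d\ln d}.$$

*Proof.* See Appendix C. □

Together, the lemmas limit the number of equations that rounding can produce from each sample.

**Proposition 2.** *There is $c_0=c_0(\alpha,\varepsilon)>0$ with the following property. If the failure probability is at most $\delta$ and $\sqrt K\le M\le c_0K\sqrt{n/\ln n}$, then some set $D$ with $|D|\ge N/2$ satisfies*

$$\dim W_T|_D\le4000\,M\sqrt{n\ln n}.$$

*Proof.* See Appendix D. □

## V. A Punctured Hashing Front-End

### A. Randomized Hashing

We use the subspace hashing of [1], [2]. Choose $B=2^b$ with $4K\le B<8K$. A stage is specified by a matrix $\Psi\in\mathbb F_2^{n\times b}$ of rank $b$. Its bins and samples are related by

$$U[j]=\sum_{k:\,\Psi^Tk=j}X_k,\qquad y_{\Psi\ell}=\sum_{j\in\mathbb F_2^b}(-1)^{\langle\ell,j\rangle}U[j]+w_{\Psi\ell}. \tag{5}$$

We will recover all $B$ bins from a small fraction of these $B$ samples.

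*1) A Simple Example:* Take four bins with noiseless samples $g_{00},g_{01},g_{10},g_{11}$. Their sum is $4U[00]$, so the first three determine $g_{11}$ modulo 4. If the first three equal 1 and $|g_{11}|<2$, then $g_{11}=1$, and the fourth sample need not be read. With more bins, the modulus can greatly exceed the typical size of the unknown.

*2) General Case:* For a binary word $\omega$ of length $t$ with $|\omega|$ ones, define

$$a_\omega[j]=2^{-|\omega|}\sum_{i\in\mathbb F_2^t}(-1)^{\langle\omega,i\rangle}U[i,j],\qquad j\in\mathbb F_2^{b-t}.$$

Then $a_\emptyset=U$, and

$$a_{\omega0}=a_\omega[0,\cdot]+a_\omega[1,\cdot],\qquad a_{\omega1}=\tfrac12\big(a_\omega[0,\cdot]-a_\omega[1,\cdot]\big). \tag{6}$$

The entries of $a_\omega$ have variance $2^{t-2|\omega|}K/B$. We call $t-2|\omega|$ the *height* of $\omega$. By (5), the samples with prefix $\omega$ give the unbiased estimate

$$\tilde a_\omega[j]=2^{-|\omega|-(b-t)}\sum_{\ell\in\mathbb F_2^{b-t}}(-1)^{\langle\ell,j\rangle}y_{\Psi(\omega,\ell)}. \tag{7}$$

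### B. Recursive Recovery of the Bins

Set $h=\lceil2\log n\rceil$ and $t_\star=\lfloor b/2\rfloor$. Algorithm 1 enters each node knowing $a_\omega$ modulo 1. At height $-h$ the entries are so small that this determines them, and no sample with that prefix is read. The initial call is $\mathrm{Recover}(\emptyset,0)$.

> **Algorithm 1** $\mathrm{Recover}(\omega,\phi)$
>
> `Input:` A word $\omega$ and a vector $\phi\equiv a_\omega\pmod 1$.
>
> 1. If $\omega$ has height $-h$, **return** $\phi-\operatorname{round}(\phi)$.
> 2. If $\omega$ has length $t_\star$, compute (7) and **return** $\phi-\operatorname{round}(\phi-\tilde a_\omega)$.
> 3. Set $A_0=\mathrm{Recover}(\omega0,\ \phi[0,\cdot]+\phi[1,\cdot])$.
> 4. Set $A_1=\mathrm{Recover}(\omega1,\ \phi[0,\cdot]-A_0/2)$.
> 5. **Return** the vector with halves $A_0/2+A_1$ and $A_0/2-A_1$.

**Proposition 3.** *At fixed SNR and for every $\Psi$ of rank $b$, Algorithm 1 is a sequence of rounding steps in the sense of Definition 1. It reads at most $Bh/\sqrt{t_\star}$ samples and uses $\mathcal O(B\log B)$ operations. With probability $1-e^{-\Omega(n^2)}$, all its steps are correct and it returns $U$.*

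*Proof.* See Appendix F. □

## VI. Conclusions

In the model of [1], with random signs, the factor $\log N$ in the sample complexity can be reduced to $(\log N)^{1/2+o(1)}$ with no increase in running time. No choice of samples allows a rounding decoder of bounded load and polynomially small failure probability to lower that exponent further.

The two bounds differ by a factor of order $(\log\log N)^{3/2}$. We have not determined whether the lower bound persists at constant failure probability, or whether a polynomial-time algorithm outside Definition 1 can pass it.

## Appendix A: Proof of Main Results in Theorems 1 and 2

We use the following bound for an integer random variable $Z$:

$$H(Z)\le\log(1+\mathbb E|Z|)+3. \tag{8}$$

It holds because the geometric law maximizes the entropy of $|Z|$ at a given mean, and the sign costs at most one bit.

### A. Lower Bound

If $M>c_0K\sqrt{n/\ln n}$, there is nothing to prove. If $M<\sqrt K$, add unused samples until $M=\lceil\sqrt K\rceil$. Let $D$ be the set given by Proposition 2.

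Among the vectors $z_t|_D$ with $t\in\mathcal B$, choose a basis of their span. It has $R\le4000M\sqrt{n\ln n}$ elements. For each of them put

$$V_t=\sum_{k\in D}z_t[k]X_k.$$

This is an integer with $\mathbb EV_t^2\le\Lambda$, so (8) gives $H(V_t)\le4\log(2+\Lambda)$.

These $R$ integers and $X|_{D^c}$ determine $\langle z_t,X\rangle$ for every $t\in\mathcal B$. Applied to those values, the back-end returns $X$ with probability at least $1-\delta$. There are at most $(2N)^K$ signals, so Fano's inequality gives

$$H(X\mid X|_{D^c})\le4R\log(2+\Lambda)+1+\delta K(n+1).$$

Given $X|_{D^c}$, the set $\mathcal K\cap D$ is a uniform subset of $D$ of known size $K_D$. Since $\mathbb EK_D\ge K/2$,

$$H(X\mid X|_{D^c})\ge\mathbb E\log\binom{|D|}{K_D}\ge\frac K2\log\frac N{2K}.$$

Hence $4R\log(2+\Lambda)\ge(1-\alpha)Kn/3$, and the bound on $R$ gives the stated inequality. As $\Lambda\le N$, its right side exceeds $\lceil\sqrt K\rceil$, so no samples had been added. □

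### B. Upper Bound

Use $C=16n$ stages with independent uniformly random matrices $\Psi_c$ of rank $b$. Recover the bins $U_c$ of each stage by Algorithm 1. Add one final step for each bin, which rounds its computed value, and let $\mathcal B$ consist of these steps. The load is $K/B\le1/4$. The back-end estimates $X_k$ by the median of the values $U_c[\Psi_c^Tk]$ over $c$.

*Sample complexity.* By Proposition 3, the number of samples is at most $CBh/\sqrt{t_\star}=\mathcal O(K\sqrt n\log n)$.

*Computational complexity.* The front-end takes $\mathcal O(Kn^2)$ operations. Listing the indices $k$ in Gray code order updates each hash value in one word operation. With linear-time medians, the back-end takes $\mathcal O(Nn)$ operations.

*Probability of failure.* For $v\ne0$ we have $\mathbb P(\Psi_c^Tv=0)\le1/B$. Thus, for fixed $X$ and $k$, the events $U_c[\Psi_c^Tk]\ne X_k$ are independent and each has probability at most $1/4$. By Hoeffding's inequality, at least half of them occur with probability at most $e^{-C/8}\le N^{-2}$. A union bound over $k$, together with Proposition 3, completes the proof. □

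## Appendix B: Proof of Lemma 1

We use two standard facts about independent symmetric variables $Y_1,Y_2,\dots$ with finite sum $Y$ [15, Prop. 2.3 and Thm. 4.4]. For $x>0$, Lévy's inequality and the contraction principle state that

$$\mathbb P\Big(\max_i\Big|\sum_{j\le i}Y_j\Big|\ge x\Big)\le2\,\mathbb P(|Y|\ge x),$$

$$\mathbb P\Big(\Big|\sum_jc_jY_j\Big|\ge x\Big)\le2\,\mathbb P(|Y|\ge x)\quad\text{if all }|c_j|\le1.$$

### A. Conditioning on One Coefficient

Since $|\mathcal K|=K$ always, the average over $k$ of $\mathbb P(\text{failure}\mid k\in\mathcal K)$ equals the failure probability. Let $\mathcal G$ be the set of $k$ for which this conditional probability is at most $\sqrt\delta$. Markov's inequality gives $|\mathcal G|\ge(1-\sqrt\delta)N$.

Fix $t$ and $k\in\mathcal G$, write $r=r_t$, and condition on $k\in\mathcal K$. The variables $r[k]X_k$, $\xi_t$ and $Y=\sum_{j\ne k}r[j]X_j$ are independent and symmetric. If $|r[k]|\ge1/2$, then (2) is violated with probability at least $1/2$. This is impossible, so $\gamma>0$.

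If $|Y|\ge\gamma$ and neither of the other two variables has the opposite sign, then (2) is violated. Therefore

$$\mathbb P(|Y|\ge\gamma)\le4\sqrt\delta.$$

Put $q=K/(2N)$, and let $J$ contain each $j\ne k$ independently with probability $q$. Except with probability $e^{-\Omega(K)}$, we have $|J|\le K-1$. On that event, extending $J$ uniformly couples it to be a subset of $\mathcal K\setminus\{k\}$.

Let $a_j=\min\{1,|r[j]|/\gamma\}$ and $Y^*=\sum_{j\in J}\pm a_j$, with independent uniform signs. Applying the contraction principle conditionally on the two sets gives

$$\mathbb P(|Y^*|\ge1)\le8\sqrt\delta+e^{-\Omega(K)}\le\tau:=9\sqrt\delta.$$

### B. From the Tail to the Variance

The variable $Y^*$ is a sum over $j\ne k$ of independent symmetric terms bounded by 1. Cut this sum into consecutive segments, ending each one when its own sum first reaches absolute value 1.

Lévy's inequality holds for every ordering of the terms, so it applies to partial sums that start at any position. Given the earlier segments, a new segment is thus completed with probability at most $2\tau$. A completed segment contributes less than 2 in absolute value, and an incomplete one less than 1. It follows that

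$$\mathbb P(|Y^*|\ge2i)\le(2\tau)^i,\qquad i=0,1,2,\dots$$

Let $\theta=\frac12\ln\frac1{4\tau}$, which is $\Theta(n)$. Then

$$\mathbb Ee^{\theta Y^*}\le\sum_{i\ge0}e^{2\theta(i+1)}(2\tau)^i=2e^{2\theta}.$$

For large $N$ we have $q\theta^2\le2$, so

$$\mathbb Ee^{\theta Y^*}=\prod_{j\ne k}\big(1+q(\cosh(\theta a_j)-1)\big)\ge\exp\Big(\frac{q\theta^2}4\sum_{j\ne k}a_j^2\Big).$$

Comparing the two bounds gives $q\sum_{j\ne k}a_j^2=\mathcal O(1/n)$, which is (3). □

## Appendix C: Proof of Lemma 3

Parametrize $\mathcal A$ affinely by $j\in\{0,1\}^d$, and let $v_j$ be the corresponding entry of $X'$. Up to a known sign, every sample is a value of

$$g(\ell)=\sum_jv_j(-1)^{\langle\ell,j\rangle},\qquad\ell\in\{0,1\}^d.$$

Expanding $(-1)^{\langle\ell,j\rangle}=\prod_i(1-2\ell_ij_i)$ over the integers yields

$$g(\ell)=\sum_{I\subseteq\{1,\dots,d\}}(-2)^{|I|}\mu_I\prod_{i\in I}\ell_i,\qquad\mu_I=\sum_jv_j\prod_{i\in I}j_i\in\mathbb Z.$$

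Let $J=\lfloor d/2-\sqrt{d\ln d}\rfloor$. All the residues $g(\ell)\bmod2^J$ are determined by the residues $\mu_I\bmod2^J$ with $|I|<J$. By Hoeffding's inequality there are at most $2^d/d^2$ such sets $I$. The residues therefore have joint entropy at most $J2^d/d^2\le2^d/d$.

It remains to describe $\lfloor g(\ell)/2^J\rfloor$ for each sample. Since $\mathbb Eg(\ell)^2\le2^d$, its mean absolute value is at most $2^{d/2-J}+1$. By (8), its entropy is at most $\sqrt{d\ln d}+5\le2\sqrt{d\ln d}$. □

## Appendix D: Proof of Proposition 2

### A. The Test Signal

Fix $\kappa\in(0,1/2)$ so small that

$$\eta:=\log\frac{1+\kappa}{1-\kappa}+2\kappa\log\frac1\kappa\le\frac1{1010},$$

and put $c_0=\kappa/(40C_1)$. Choose $L=2^d$ with

$$20M\sqrt{n\ln n}\le L<40M\sqrt{n\ln n},$$

and let $p=L/N$. The assumptions on $M$ ensure that $d\to\infty$, $d\le n$, and

$$p\,\frac{C_1N}{Kn}\le\kappa,\qquad p\le\kappa. \tag{9}$$

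Run the process of Section IV-B with $\lambda=100p$. By Lemma 2, there are at most $100L$ essential steps and $\dim W_T|_{D_T}\le100L$. It suffices to prove that $|D_T|\ge N/2$.

Let $\mathcal A$ be a uniformly random affine subspace of dimension $d$. For $j\ne k$,

$$\mathbb P(k\in\mathcal A)=p,\qquad\mathbb P(j\in\mathcal A\mid k\in\mathcal A)\le p. \tag{10}$$

Let $X'$ have independent uniform signs on $\mathcal A\cap\mathcal G$ and vanish elsewhere. Then

$$H(X'\mid\mathcal A)=p|\mathcal G|\ge(1-\sqrt\delta)L. \tag{11}$$

By Lemma 3, the noiseless samples of $X'$ have entropy at most $L/d+L/10\le L/5$ given $\mathcal A$. We now define hints that complete them to a description of $X'$.

### B. Hints for the Rounding Steps

Let $E_t=\operatorname{round}(\langle r_t,X'\rangle)$. Because $\langle z_t,X'\rangle$ is an integer,

$$\langle z_t,X'\rangle=\operatorname{round}(\langle r_t+z_t,X'\rangle)-E_t. \tag{12}$$

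We claim that

$$\mathbb E|E_t|\le2\kappa,\qquad\mathbb E\big[\,|E_t|\ \big|\ k\in\mathcal A\big]\le2\kappa\quad\text{for }k\in\mathcal G. \tag{13}$$

Fix $k\in\mathcal G$, let $\gamma$ be its margin, and put $Y'=\sum_{j\ne k}r_t[j]X'_j$. Condition on $k\in\mathcal A$. Use a union bound for the indices with $|r_t[j]|\ge\gamma$ and Chebyshev's inequality for the others. By (3), (9) and (10), this gives $\mathbb P(|Y'|\ge\gamma\mid k\in\mathcal A)\le\kappa$.

For $j\in\mathcal G$ we have $|r_t[j]|<1/2$. Since also $\gamma\le1/2$, it follows that $4r_t[j]^2\le\min\{1,r_t[j]^2/\gamma^2\}$. Hence

$$\mathbb E[Y'^2\mid k\in\mathcal A]\le p\sum_{j\in\mathcal G\setminus\{k\}}r_t[j]^2\le\kappa/4. \tag{14}$$

Now $E_t=0$ when $|Y'|<\gamma$, and always $|E_t|\le1+|Y'|$. By Cauchy-Schwarz, the conditional mean of $|E_t|$ is at most $\kappa+\kappa/2$.

For the unconditional bound, use $|\operatorname{round}(x)|\le4x^2$. With (14), this gives

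$$\mathbb E|E_t|\le4p\sum_{j\in\mathcal G}r_t[j]^2\le\kappa+p\le2\kappa.$$

This proves (13).

We supply $E_t$ as a hint whenever $t$ is essential or $\mathcal A\cap P_t\ne\emptyset$. Call this event $\mathcal E_t$, and note that $\mathcal A$ determines it. Compare with the distribution $Q(e)=\frac{1-\kappa}{1+\kappa}\kappa^{|e|}$ on $\mathbb Z$. By Gibbs' inequality, the entropy of the hint given $\mathcal A$ is at most

$$\mathbb E\Big[\mathbf 1_{\mathcal E_t}\log\frac1{Q(E_t)}\Big].$$

By (13), this is at most $\eta$ for an essential step. For any other step, $\mathbf 1_{\mathcal E_t}\le\sum_{k\in P_t}\mathbf 1_{k\in\mathcal A}$, so it is at most $p|P_t|\eta$. The sets $P_t$ are disjoint. These hints therefore cost at most $101L\eta\le L/10$ bits in total.

### C. Hints for the Peeled Indices

Suppose $k$ is removed at time $t$, and let $D\ni k$ be the set just before its removal. By the definition of leverage, we can fix $v_k\in W_t$ with

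$$v_k[k]=1,\qquad\sum_{j\in D}v_k[j]^2<1/\lambda.$$

If $k\in\mathcal A$, guess $X'_k$ to be the sign of

$$\sum_{j\in D}v_k[j]X'_j=X'_k+\sum_{j\in D\setminus\{k\}}v_k[j]X'_j, \tag{15}$$

and supply as a hint whether the guess is wrong.

Given $k\in\mathcal A$, the last sum has second moment at most $p/\lambda=1/100$. The guess is thus wrong with conditional probability at most $1/100$. The binary entropy of $1/100$ is below $1/10$, so by concavity this hint has entropy at most $p/10$ given $\mathcal A$. All these hints together cost at most $L/10$ bits.

### D. Reconstruction

Suppose we are given $\mathcal A$, the noiseless samples of $X'$ and the hints. We show by induction that after time $t$ we know $\langle v,X'\rangle$ for all $v\in W_t$, as well as all entries of $X'$ outside $D_t$.

Initially the samples give the equations in $W_0$, and $X'$ vanishes outside $\mathcal G$. At a time $t\ge1$, we first find $\langle z_t,X'\rangle$.

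- If $\mathcal E_t$ occurs, use (12) and the fact that $r_t+z_t\in W_{t-1}$.
- Otherwise $t$ is not essential, so some $v\in W_{t-1}$ agrees with $z_t$ on $D_t$. The entries of $X'$ outside $D_{t-1}$ are known, and those in $P_t$ are zero. Hence $\langle z_t-v,X'\rangle$ is known, and so is $\langle z_t,X'\rangle$.

Next, for any $t\ge0$, go through $P_t$ in order of removal. If $k\notin\mathcal A$, then $X'_k=0$. Otherwise compute (15) by subtracting the known entries from $\langle v_k,X'\rangle$, and correct the guess with its hint. This completes the induction.

Finally, supply the signs on $\mathcal A\cap D_T$, at a cost of $p|D_T|$ bits. Now $X'$ is determined. By (11) and subadditivity of entropy,

$$(1-\sqrt\delta)L\le\frac L5+\frac L{10}+\frac L{10}+\frac{|D_T|}NL.$$

Thus $|D_T|\ge(3/5-\sqrt\delta)N\ge N/2$. □

## Appendix E: Proof of Proposition 1

Number the coefficients $1,\dots,N$. Let $R$ be a large integer constant, $Q=RK$ and $\Delta=\lceil N/Q\rceil$. For $1\le i\le2Q$, let row $i$ have independent uniform signs at the indices up to $i\Delta$, and zeros elsewhere. Each row is the average of two $\pm1$ rows, so $4Q$ measurements suffice.

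Decide $X_1,X_2,\dots$ in order. For index $k$, put $q=\lceil k/\Delta\rceil$. For each $s$ with $n^2\le s\le Q$, subtract the decided coefficients from measurement $q+s$, and multiply by that row's sign at $k$. Average the results with weights $1/(s\Gamma)$, where

$$\Gamma=\sum_{s=n^2}^Q\frac1s=(1+o(1))\ln K,$$

and round. If the earlier decisions are correct, the average equals $X_k$ plus interference and noise.

The expected number of non-zero coefficients in $(k,(q+s)\Delta]$ is at most $3s/R$. By the Chernoff bound for sampling without replacement, this number is at most $6s/R$ for all $k$ and $s$, except with probability $e^{-\Omega(n^2)}$.

Given such an $X$, the interference is a weighted sum of independent signs with variance at most

$$\sum_s\frac{6s/R}{s^2\Gamma^2}=\frac6{R\Gamma}.$$

It reaches $1/4$ in absolute value with probability at most $2e^{-R\Gamma/192}$, which is below $N^{-2}$ for large $R$. The noise is Gaussian with variance $\mathcal O(n^{-2})$, so it reaches $1/4$ with probability $e^{-\Omega(n^2)}$. A union bound over $k$ completes the proof. □

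## Appendix F: Proof of Proposition 3

### A. Form of the Steps

Suppose all earlier roundings are correct. We claim that on entry to node $\omega$, every entry of $\zeta_\omega=\phi-a_\omega$ is a fixed integer combination of the entries of $X$. At the root, $\zeta_\emptyset=-U$. By (6), lines 3 and 4 give

$$\zeta_{\omega0}=\zeta_\omega[0,\cdot]+\zeta_\omega[1,\cdot],\qquad\zeta_{\omega1}=\zeta_\omega[0,\cdot],$$

provided that the call in line 3 returns $a_{\omega0}$.

At a leaf, we take the entries of $\zeta_\omega$ as the targets. Correct rounding makes the leaf return $a_\omega$, and line 5 inverts (6). The claim follows by induction, and the root returns $U$. Every other operation is linear with fixed weights, as Definition 1 requires.

### B. Probability of Error

The rounding in line 1 is correct when $|a_\omega[j]|<1/2$. Let $t$ be the length of $\omega$. Its height is $-h$, so $t\ge h$ and $2^t\ge n^2$.

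The entry $a_\omega[j]$ is $2^{-|\omega|}$ times a signed sum of $X$ over a fixed set of $2^tN/B$ indices. On average, that set contains at most $2^t/4$ non-zero coefficients. By the Chernoff bound, it contains more than $2^t$ with probability at most $(e/4)^{2^t}=e^{-\Omega(n^2)}$.

Otherwise, given the support, $a_\omega[j]$ is a weighted sum of independent signs with variance at most $2^{t-2|\omega|}=2^{-h}\le n^{-2}$. Hoeffding's inequality bounds the error probability by $2e^{-n^2/8}$.

The rounding in line 2 is correct when $|\tilde a_\omega[j]-a_\omega[j]|<1/2$. The samples in (7) are distinct because $\Psi$ has rank $b$. This difference is therefore Gaussian with variance at most $2^{-b/2}/\mathrm{SNR}$, and the error probability is $e^{-\Omega(\sqrt K)}$.

There are $B$ roundings in all, so a union bound gives the claimed probability.

### C. Sample and Computational Complexity

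For a uniform $\ell\in\mathbb F_2^b$, the heights of the prefixes of $\ell$ form a simple random walk $S_t$. The sample $y_{\Psi\ell}$ is read only if this walk stays above $-h$ for $t_\star$ steps. By the reflection principle, this has probability

$$\mathbb P(-h<S_{t_\star}\le h)\le h/\sqrt{t_\star}.$$

Each level of the recursion takes $\mathcal O(B)$ operations, and the transforms (7) take $\mathcal O(B\log B)$ in total. □
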